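# The bias of pruning a table of causal effects in linear models with hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When confounders are unknown, a causal query can be answered with a table holding one estimate for each subset of $k$ candidate covariates. Cheng et al. proved that, for pretreatment covariates and an amenable causal graph, such a table contains the true effect. They then shorten it by deleting every covariate whose average influence on the estimates is below a threshold. This paper determines how much of the guarantee survives. We assume scalar covariates, linear outcome regressions and a covariance matrix of condition number at most a fixed $\kappa$, and let $k\to\infty$. Put $M=(\kappa-1)/(2\sqrt\kappa)$ and $\lambda=(\kappa-1)/(\kappa+3)$. Suppose the threshold times the number of retained rows is at most $k^{-a}$, where $d<2a<d+1$ for an integer $d\ge2$. Then the worst-case error of the best retained row lies between $\frac34M\lambda^d$ and $2M\lambda^d$. In particular, no fixed power of $k$ is a small enough threshold to make the bias vanish. We also find, within a factor $1+\lambda^{2d}$, how far the true effect can lie from the mean of a table with polynomially small dispersion. The lower bounds hold in faithful models with a binary treatment and exact estimates.

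## 1 Introduction

An analyst who does not know which covariates to adjust for often tries every subset. She discards the covariates that hardly move the estimate, and she trusts a value on which nearly all subsets agree. Both steps rely on averages over subsets, whereas the causal effect may be given by very few subsets. We ask how small these averages must be before they say anything about those few.

The DICE algorithm of Cheng et al. [3] makes the question precise. It tabulates the adjusted effects over all subsets of the neighbours of the treatment and the outcome. It then removes each covariate whose *sensitivity*, the mean absolute change it causes in the table, is below a threshold $\tau$. Their theorem covers the full table. For the pruned table they argue informally that little is lost, and their experiments use $\tau=0.1$.

Two failures are easy to foresee. Many weak confounders can add up, which suggests taking $\tau$ well below $1/k$. Also, if all covariates are near copies of one confounder, each sensitivity is only about $2^{1-k}$ times the confounding bias, which suggests limiting collinearity. We show that these two precautions together are not enough, and we determine what is.

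Later work on covariate selection with hidden variables [12, 13] follows Entner et al. [5] and certifies an adjustment set by independence tests. It does not analyse averages over the table. Such averages are common elsewhere. Sensitivity is an all-subsets version of the change-in-estimate rule [14], and is related to model influence [20] and to Shapley attributions of confounding [2]. Whether to report the extremes of the table [10] or its distribution [17, 18] is a long-standing question in econometrics. Knaeble and Dutter [8] give conditions under which adjustment cannot reverse a sign. Dang et al. [4] and Okubo [15] show that agreement among specifications can mislead. To our knowledge, no worst-case rate relating these averages to the error was known.

Our contributions, for linear outcome regressions, scalar covariates, fixed $\kappa$ and large $k$, are as follows.

- We construct models in which every sensitivity is $O(k^{-(d+1)/2})$, yet pruning leaves a bias of at least $\frac34M\lambda^d-o(1)$.
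- We prove a matching upper bound. For answers with polynomially many rows, accuracy $\varepsilon$ needs a threshold $k^{-a}$ with $a\sim\ln(1/\varepsilon)/(2\ln(1/\lambda))$ as $\varepsilon\to0$, and this suffices. For large $\kappa$ this is about $\frac\kappa8\ln(1/\varepsilon)$. For answers of any length we obtain the order of $a$ but not the constant.
- We prove the corresponding bounds for the dispersion of the table. Here the leading constants also agree as $d$ grows.

## 2 Preliminaries

### 2.1 Notation and basic definitions

Let $W$ be a binary treatment and $Y$ an outcome. We use maximal ancestral graphs (MAGs) [16], visibility and faithfulness as in [3]. A MAG is *amenable* if $W\to Y$ is visible. Covariates are *pretreatment* if none is a descendant of $W$ or $Y$. Let $\mathbf X=\{X_1,\dots,X_k\}$ be the covariates adjacent to $W$ or $Y$. The causal effect is $CE=\mathbb E(Y\mid do(W=1))-\mathbb E(Y\mid do(W=0))$. For $\mathbf Z\subseteq\mathbf X$ the adjusted effect is

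$$CE_{\mathbf Z}=\mathbb E\big[\mathbb E(Y\mid W=1,\mathbf Z)-\mathbb E(Y\mid W=0,\mathbf Z)\big].$$

Theorem 1 of [3] states that, for an amenable MAG with pretreatment covariates, $CE=CE_{\mathbf Z}$ for some $\mathbf Z\subseteq\mathbf X$.

**Definition 2.1 (Model class).** For $\kappa>1$, the class $\mathcal C(k,\kappa)$ consists of the causal models with pretreatment covariates that are faithful to an amenable MAG and satisfy the following:

1. $\mathbf X$ consists of $k$ scalar variables;
2. $\mathbb E(Y\mid W,\mathbf Z)$ is affine for every $\mathbf Z\subseteq\mathbf X$;
3. the covariance matrix $\Sigma$ of $(W,Y,\mathbf X)$ has condition number at most $\kappa$.

In this class $CE_{\mathbf Z}$ is the coefficient of $W$ in the least-squares regression of $Y$ on $(W,\mathbf Z)$. Throughout,

$$r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad M=\frac{2r}{1-r^2}=\frac{\kappa-1}{2\sqrt\kappa},\qquad \lambda=\frac{r}{1-r+r^2}=\frac{\kappa-1}{\kappa+3}.$$

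### 2.2 The table and its pruning

Encode $\mathbf Z$ by $s\in\{-1,1\}^k$, with $s_i=-1$ when $X_i\in\mathbf Z$. The *table* is the function $f(s)=CE_{\mathbf Z}$. Let $s^I$ be $s$ with the coordinates in $I$ flipped. Put $\Delta_if(s)=f(s^{\{i\}})-f(s)$ and $\Delta_I=\prod_{i\in I}\Delta_i$. Means and norms of functions on the cube refer to the uniform distribution.

**Definition 2.2 (Pruning [3]).** The sensitivity of $X_i$ is $Sen(X_i)=\|\Delta_if\|_1$. Pruning at $\tau$ deletes every row containing a covariate with $Sen(X_i)<\tau$. We write $N$ for the number of remaining rows. The *error* is the distance from $CE$ to the nearest remaining value.

The error thus credits the user with choosing the best remaining row. The *dispersion* of the table is $\|f-\mathbb Ef\|_1$.

## 3 Bounds on the bias

### 3.1 The theorems

All parameters other than $k$ are fixed, and each $o(1)$ is uniform over $\mathcal C(k,\kappa)$.

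**Theorem 1 (Pruning).** *Let $d\ge2$ be an integer.*

1. *If $a<(d+1)/2$, then for all large $k$ there is a model in $\mathcal C(k,\kappa)$ on which pruning at $k^{-a}$ leaves one row, with error at least $Mr\lambda^{d-1}-o(1)\ge\frac34M\lambda^d-o(1)$.*
2. *If $a>d/2$ and $N\tau\le k^{-a}$, then the error is at most $2M\lambda^d+o(1)$ for every model in $\mathcal C(k,\kappa)$.*

**Theorem 2 (Dispersion).** *Let $d\ge1$ be an integer.*

1. *If $b<d/2$, then for all large $k$ there is a model in $\mathcal C(k,\kappa)$ with dispersion at most $k^{-b}$ and $|CE-\mathbb Ef|\ge M\lambda^d-o(1)$.*
2. *If $b>(d-1)/2$ and a model in $\mathcal C(k,\kappa)$ has dispersion at most $k^{-b}$, then every row, and hence $CE$, is within $M\lambda^d(1+\lambda^{2d})+o(1)$ of $\mathbb Ef$.*

**Theorem 3 (Answers of any length).** *There is $\vartheta=\vartheta(\kappa)<1$ with the following property. If $d\ge1$ is an integer, $a>d/2$ and $\tau\le k^{-a}$, then the error is at most $4\vartheta^d/(1-\sqrt r)+o(1)$ for every model in $\mathcal C(k,\kappa)$.*

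Call $a$ *safe* for $\varepsilon$ if pruning at $k^{-a}$ has error at most $\varepsilon$ for all large $k$.

**Corollary.** *Over the models in $\mathcal C(k,\kappa)$ on which pruning leaves at most $k^c$ rows, for fixed $c\ge0$, the infimum of the safe exponents is*

$$\frac{\ln(1/\varepsilon)}{2\ln\frac{\kappa+3}{\kappa-1}}+O_{\kappa,c}(1)\qquad(\varepsilon\to0).$$

*Over all of $\mathcal C(k,\kappa)$ it is $\Theta_\kappa(\ln(1/\varepsilon))$.*

*Proof.* For the lower bounds, apply Theorem 1(1) with the largest $d$ such that $\frac34M\lambda^d>\varepsilon$. For the first upper bound, apply Theorem 1(2) to the exponent $a-c$, with the smallest $d$ such that $2M\lambda^d<\varepsilon$. The second follows in the same way from Theorem 3. ∎

### 3.2 An analytic form of the table

Multiplying $\Sigma$ by a scalar does not change $f$, so assume its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Then $T=(\Sigma-\mathrm{Id})(\Sigma+\mathrm{Id})^{-1}$ is symmetric and $\|T\|\le r$. Conversely, every such $T$ arises from such a $\Sigma$. For $x\in\mathbb C^k$ with $\max_i|x_i|<1/r$, put

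$$D_x=\mathrm{diag}(-1,1,x_1,\dots,x_k),\qquad F(x)=-2\,e_W^{\top}(\mathrm{Id}-D_xT)^{-1}e_Y .$$

This is the scattering description from classical network theory [1]. Part 2 below rests on the observation of Leamer and Chamberlain [11] that a ridge estimate is a weighted average of all subset regressions.

**Lemma 1.**

1. *$F$ is holomorphic, $|F|\le M$, and $F=f$ on $\{-1,1\}^k$.*
2. *For each $s\in\{-1,1\}^k$ there are holomorphic functions $G_I$, with $G_\emptyset=1$, such that*

$$F(x)=\sum_{I}\Delta_If(s)\,G_I(x)\prod_{i\in I}\frac{1-s_ix_i}{2}.\tag{1}$$

*If $1\le R<1/r$ and $\max_i|x_i|\le R$, then $|G_I(x)|\le\big(\frac{1+Rr}{1-Rr}\big)^{|I|}$.*

*Proof.* **1.** Holomorphy follows from $\|D_xT\|<1$. We have $F(x)=-u_W$, where $(u,v)$ is the unique solution of

$$v=Tu,\qquad u=D_xv+2e_Y.\tag{2}$$

For a row $s$, let $\beta$ be the coefficient vector of the residual of $Y$ on $(W,\mathbf Z)$. Then $\beta_Y=1$, $\beta$ vanishes on $\mathbf X\setminus\mathbf Z$, and $\Sigma\beta$ vanishes on $\{W\}\cup\mathbf Z$. So $u=\Sigma\beta+\beta$ and $v=\Sigma\beta-\beta$ solve (2) at $x=s$, and $-u_W=-\beta_W=f(s)$.

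For general $x$ we have $\|v\|^2\le r^2\|u\|^2$, and $r|u_i|\le|v_i|$ for each covariate. Also $|v_W|=|u_W|$ and $u_Y=v_Y+2$. Hence

$$(1-r^2)|u_W|^2\le r^2(|v_Y|+2)^2-|v_Y|^2\le\frac{4r^2}{1-r^2}.$$

**2.** Let $Q(x)=\det(\mathrm{Id}-D_xT)$. Each $x_i$ occurs in one row of this matrix, so $Q$ and $QF$ are affine in each variable. Therefore

$$Q(x)F(x)=\sum_J Q(s^J)f(s^J)\prod_{i\in J}\frac{1-s_ix_i}2\prod_{i\notin J}\frac{1+s_ix_i}2 .$$

Substitute $f(s^J)=\sum_{I\subseteq J}\Delta_If(s)$ and sum over $J\supseteq I$. This gives (1) with $G_I(x)=Q(x')/Q(x)$, where $x'$ is $x$ with $x_i$ replaced by $-s_i$ for $i\in I$. This ratio is the determinant of

$$\mathrm{Id}+(D_x-D_{x'})T(\mathrm{Id}-D_xT)^{-1}.$$

The second term has rank at most $|I|$ and norm at most $2Rr/(1-Rr)$, which gives the bound. ∎

Expanding the inverse gives

$$f=\sum_{n\ge0}h_n,\qquad h_n(s)=-2e_W^\top(D_sT)^ne_Y,\qquad \deg h_n\le n,\qquad |h_n|\le2r^n.\tag{3}$$

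Call a function on a cube of dimension at most $k$ *regular* if, for every $D\ge1$, it is uniformly within $4r^D/(1-r)$ of a polynomial of degree at most $D$. By (3), $f-\mathbb Ef$, each $\Delta_if$, and their restrictions to subcubes are regular.

### 3.3 Proofs of the upper bounds

We first show that small averages force small differences of low order. The main step is a Bernstein–Markov inequality of the kind developed in [6, 7]. We prove the version we need.

**Lemma 2.** *For fixed $j\ge0$ and every regular $g$,*

$$\sum_{|I|=j}\|\Delta_Ig\|_1\le k^{j/2+o(1)}\|g\|_1+O(k^{-2}).$$

*Proof.* Let $P$ be a multilinear polynomial of degree at most $D$, where $D\ge1$. We claim that

$$\sum_i\|\Delta_iP\|_1\le 8D^2(A+4)\|P\|_1,\qquad A=\sqrt{2k(D+1)\ln(k+1)}.\tag{4}$$

Put $\rho=1/\cosh(1/D)$ and $\tilde P(s)=P(s/\rho)$. For any real $\phi$ with $|\phi|\le1$, the polynomial $t\mapsto\mathbb E[P(ts)\phi(s)]$ is bounded by $\|P\|_1$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its value at $1/\rho$ is at most $\cosh(1)\|P\|_1$. So $\|\tilde P\|_1\le2\|P\|_1$.

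Given $s$, let $y$ have independent $\pm1$ coordinates with means $\rho s_i$. Since $P(s)=\tilde P(\rho s)$,

$$|\Delta_iP(s)|=\frac{2\rho}{1-\rho^2}\,\big|\mathbb E_y[\tilde P(y)(y_i-\rho s_i)]\big|.$$

Here $1-\rho^2=\tanh^2(1/D)\ge1/(2D^2)$. Thus

$$\sum_i|\Delta_iP(s)|\le4D^2\,\mathbb E_y|\tilde P(y)H|,\qquad H=\sum_i\pm(y_i-\rho s_i),$$

with signs depending only on $s$. We have $|H|\le2k$, and Hoeffding's inequality gives $\Pr(|H|>A)\le2(k+1)^{-D-1}$. Each coefficient of $\tilde P$ is at most $\|\tilde P\|_1$ in absolute value, so $\|\tilde P\|_\infty\le(k+1)^D\|\tilde P\|_1$. When $s$ is uniform, so is $y$. Hence $\mathbb E|\tilde P(y)H|\le(A+4)\|\tilde P\|_1$, which proves (4).

Now choose $D=O(\log k)$ and $P$ with $\|g-P\|_\infty\le k^{-j-2}$. The factor in (4) is then $k^{1/2+o(1)}$. Differences do not raise the degree, so we may apply (4) $j$ times. Replacing $P$ by $g$ on both sides costs $O(k^{-2})$. ∎

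Applying Lemma 2 to each $\Delta_if$ gives the following. If $\|\Delta_if\|_1\le k^{-a}$ for all $i$ in a set $\mathcal R$, and $a>d/2$, then for $1\le j<d$

$$\sum_{|I|=j,\ I\cap\mathcal R\ne\emptyset}\|\Delta_If\|_1\le k^{(j+1)/2-a+o(1)}+O(k^{-1})=o(1).\tag{5}$$

The same holds on any subcube.

The next lemma is the source of the constant $\lambda$. It says that flatness at one row and at its complement controls all rows. Analytic discs through two prescribed points are a standard tool in the bidisc; see [9]. Put

$$\eta(s)=\sum_{1\le|I|<d}|\Delta_If(s)|.$$

**Lemma 3.** *Consider a sequence of tables with condition number at most $\kappa$, each possibly restricted to a subcube. Suppose they have rows $s$ and $z$ such that*

$$f(s)\to Mc,\qquad f(-s)\to Mc,\qquad \eta(s)+\eta(-s)\to0,\qquad f(z)\to Mw,$$

*where negation and differences involve only the free coordinates. Then $|w-c|\le\lambda^d(1-cw)$.*

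*Proof.* Let $\zeta_0=\sqrt\lambda$. On the unit disc define

$$y(\zeta)=\frac{\zeta(\zeta+\zeta_0)}{1+\zeta_0\zeta},\qquad \xi(\zeta)=\frac1r\cdot\frac{r-y(\zeta)}{1-ry(\zeta)}.$$

Then $|\xi|<1/r$ and $\xi(0)=\xi(-\zeta_0)=1$. Also $y(\zeta_0)=2\lambda/(1+\lambda)=2r/(1+r^2)$, which gives $\xi(\zeta_0)=-1$.

For each free coordinate put $x_i(\zeta)=z_i\xi(\zeta)$ if $s_i=-z_i$, and $x_i(\zeta)=z_i\xi(-\zeta)$ if $s_i=z_i$. Keep the other coordinates fixed. Then

$$x(0)=z,\qquad x(\zeta_0)=s,\qquad x(-\zeta_0)=-s.$$

By Lemma 1, the functions $\varphi(\zeta)=F(x(\zeta))/M$ are holomorphic and bounded by 1.

Insert $x(\zeta)$ into (1). Terms involving a fixed coordinate vanish. Terms with $|I|\ge d$ vanish to order $d$ at $\zeta_0$. On a small disc about $\zeta_0$, depending only on $\kappa$, the terms with $1\le|I|<d$ total $O_{\kappa,d}(\eta(s))$. By Cauchy's estimates, the derivatives of $\varphi$ of orders $1,\dots,d-1$ at $\zeta_0$ tend to zero. The same holds at $-\zeta_0$.

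By Montel's theorem, a subsequence converges to some $\varphi_*$ with $|\varphi_*|\le1$ and $\varphi_*(0)=w$, such that $\varphi_*-c$ vanishes to order $d$ at both $\pm\zeta_0$. If $|c|=1$, the maximum principle gives $w=c$. Otherwise $(\varphi_*-c)/(1-c\varphi_*)$ is bounded by 1 and has the same zeros. By Schwarz's lemma with multiplicities, its modulus at 0 is at most $\zeta_0^{2d}=\lambda^d$. ∎

With $\delta=\lambda^d$, the conclusion of Lemma 3 reads

$$\frac{c-\delta}{1-c\delta}\le w\le\frac{c+\delta}{1+c\delta}.\tag{6}$$

This interval has length $2\delta(1-c^2)/(1-c^2\delta^2)\le2\delta$. Its points are within $\delta(1-c^2)/(1-|c|\delta)$ of $c$. This is at most $\delta(1+\delta^2)$, because $c^2-|c|\delta(1+\delta^2)+\delta^2\ge(|c|-\delta)^2\ge0$.

**Proof of Theorem 1(2).** Take any sequence of models and thresholds satisfying the hypothesis, with $k\to\infty$. Let $z$ be a row with $f(z)=CE$, and let $z'$ be $z$ with the pruned covariates left out. Row $z'$ is retained.

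Fix the unpruned coordinates at their values in $z$. The resulting subcube contains $z$ and $z'$ and has measure $1/N$. On it, every free coordinate therefore satisfies $\|\Delta_if\|_1\le N\tau\le k^{-a}$. By (5), $\mathbb E\eta\to0$. Flipping one coordinate at a time gives $\mathbb E|f(s)-f(-s)|\le k^{1-a}$, which tends to zero since $a>1$.

Hence we can choose $s$ with $\eta(s)+\eta(-s)+|f(s)-f(-s)|\to0$. Along any subsequence on which $f(s)$, $f(z)$ and $f(z')$ converge, Lemma 3 puts the limits of $f(z)/M$ and $f(z')/M$ in the same interval (6). So $\limsup|f(z)-f(z')|\le2M\lambda^d$. ∎

**Proof of Theorem 2(2).** Lemma 2 applied to $f-\mathbb Ef$ gives $\mathbb E\eta\to0$, since $b>(d-1)/2$. As $b>0$, we can choose $s$ with $\eta(\pm s)\to0$ and $f(\pm s)-\mathbb Ef\to0$. Apply Lemma 3 along subsequences, with any rows $z$, and use the second estimate after (6). ∎

**Proof of Theorem 3.** Take a sequence of models, with $z,z'$ as in the proof of Theorem 1(2). Let $\mathcal R$ index the pruned covariates. Identify $f$ with its multilinear extension, with coefficients $\hat f(I)$, and put $g(t)=f(tz)-f(tz')$.

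Only sets $I$ meeting $\mathcal R$ contribute to $g$, and $|\hat f(I)|\le\|\Delta_If\|_1$. By (5), the coefficients of $g$ of degree below $d$ tend to zero.

By (3), $g=\sum_ng_n$ with $\deg g_n\le n$ and $|g_n|\le4r^n$ on $[-1,1]$. Let $\mathcal E$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $r^{-1/2}$. Bernstein's lemma gives $|g_n|\le4r^{n/2}$ on $\mathcal E$, so $|g|\le4/(1-\sqrt r)$ there.

Let $\psi$ map $\mathcal E$ conformally onto the unit disc with $\psi(0)=0$, and put $\vartheta=|\psi(1)|<1$. Every locally uniform limit of the functions $g$ vanishes to order $d$ at 0. Montel's theorem and Schwarz's lemma give $\limsup|g(1)|\le4\vartheta^d/(1-\sqrt r)$. The error is at most $|g(1)|$. ∎

### 3.4 Proofs of the lower bounds

We build a covariance matrix whose table is a product of $d$ factors, up to a bounded denominator. Each factor is of order $k^{-1/2}$ on a typical row and of constant order on one chosen row. We then build a causal model in which that row is the true effect.

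**The matrix.** Let $m=\lfloor(k-1)/(2d)\rfloor$. Take disjoint blocks $\mathbf B_j,\mathbf C_j$ of $m$ covariates each, for $j=1,\dots,d$. Let $p_j,q_j$ be their indicator vectors, scaled to unit length. Let $\mathcal H$ be the span of $e_W,e_Y$ and all $p_j,q_j$.

Choose $\alpha_j\in\{0,r\}$. Attach a number $\gamma$ to each of these basis vectors:

$$\gamma(e_W)=-1,\qquad\gamma(e_Y)=1,\qquad\gamma(p_j)=-\alpha_j,\qquad\gamma(q_j)=\alpha_j.$$

Let $\Lambda$ be diagonal in this basis, with entries $\sqrt{(1+r\gamma)/(1-r\gamma)}$. A second orthonormal basis of $\mathcal H$ is

$$w_0=e_W,\qquad w_{2j-1}=\frac{p_j+q_j}{\sqrt2},\qquad w_{2j}=\frac{p_j-q_j}{\sqrt2},\qquad w_{2d+1}=e_Y.$$

Let $U_0$ exchange $w_{2j}$ and $w_{2j+1}$ for $j=0,\dots,d$, and let $E_0$ be its fixed space. Let $U$ be the orthogonal reflection of $\mathcal H$ with fixed space $\Lambda E_0$. Define $T$ to be

- $rU$ on $\mathcal H$;
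- multiplication by the block's $\gamma$ on the vectors supported on one block with sum zero;
- zero on the leftover covariates, of which there is at least one.

Then $T$ is symmetric and $\|T\|=r$. So $\Sigma^\circ=(\mathrm{Id}+T)(\mathrm{Id}-T)^{-1}$ has condition number at most $\kappa$.

**Lemma 4.** *Let $\rho_j,\rho'_j$ be the means of $s$ over $\mathbf B_j,\mathbf C_j$. Put*

$$y_0(\rho)=r\rho,\qquad y_{\pm r}(\rho)=\frac{r\rho}{1+r^2\pm r\rho},$$

$$t_j=\frac{y_{-\alpha_j}(\rho_j)-y_{\alpha_j}(\rho'_j)}2,\qquad \sigma_j=\frac{y_{-\alpha_j}(\rho_j)+y_{\alpha_j}(\rho'_j)}2 .$$

*The table of $\Sigma^\circ$ is*

$$f(s)=M\,t_1t_2\cdots t_d\,/\,G.\tag{7}$$

*Here $G$ is a polynomial in the $t_j,\sigma_j$ that does not depend on $m$. It is nonzero whenever all $\rho_j,\rho_j'$ lie in $[-1,1]$, and it equals 1 when all $\sigma_j$ vanish.*

*Proof.* Let $(u,v)$ solve (2) at $x=s$. Let $\hat u$ and $\hat v$ be the projections of $ru$ and $v$ on $\mathcal H$. Then $\hat v=U\hat u$, so $\hat u+\hat v\in\Lambda E_0$ and $\hat u-\hat v\perp\Lambda E_0$. Define $u',v'$ by

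$$u'+v'=\Lambda^{-1}(\hat u+\hat v),\qquad u'-v'=\Lambda(\hat u-\hat v).$$

Then $u'+v'\in E_0$ and $u'-v'\perp E_0$, so $u'=U_0v'$. In each coordinate of the first basis,

$$u'=\frac{\hat u-r\gamma\hat v}{\sqrt{1-r^2\gamma^2}},\qquad v'=\frac{\hat v-r\gamma\hat u}{\sqrt{1-r^2\gamma^2}}.\tag{8}$$

At $W$ we have $\hat u=-r\hat v$ and $\hat v=f(s)$. So $u'_W=0$ and $v'_W=\sqrt{1-r^2}\,f(s)$. At $Y$ we have $\hat u=r\hat v+2r$, so $u'_Y=2r/\sqrt{1-r^2}$.

On a block with mean sign $\rho$, the vector $v-\gamma u$ has a constant value $h$. Together with $u_i=s_iv_i$, this gives

$$u_i=\frac{h(s_i+\gamma)}{1-\gamma^2},\qquad v_i=\frac{h(1+\gamma s_i)}{1-\gamma^2}.$$

So the block's pair $(\hat u,\hat v)$ is a multiple of $(r(\rho+\gamma),\,1+\gamma\rho)$. By (8), in this coordinate

$$u'=\frac{r\rho(1-\gamma^2)}{1-r^2\gamma^2+\gamma\rho(1-r^2)}\,v'=y_\gamma(\rho)\,v'.$$

Let $L$ be diagonal in the first basis, with entries $y_\gamma(\rho)$ at the blocks and 0 at $W$ and $Y$. We have shown that $(U_0-L)v'=2r(1-r^2)^{-1/2}e_Y$. Since $\|L\|\le\lambda<1$, the matrix $U_0-L$ is invertible, and

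$$f(s)=M\,e_W^\top(U_0-L)^{-1}e_Y.$$

In the second basis, $U_0-L$ is symmetric and tridiagonal. Its diagonal is $(0,-\sigma_1,-\sigma_1,\dots,-\sigma_d,-\sigma_d,0)$ and its off-diagonal is $(1,-t_1,1,\dots,-t_d,1)$. Cramer's rule gives (7) with $G=(-1)^{d+1}\det(U_0-L)$. When the diagonal vanishes, the determinant is $(-1)^{d+1}$. ∎

**The causal model.** Let $\mathbf B=\bigcup_j\mathbf B_j$. Let $S$ be one leftover covariate, and let $\mathbf C=\mathbf X\setminus(\mathbf B\cup\{S\})$.

**Lemma 5.** *For every $\epsilon>0$ there is a model in $\mathcal C(k,\kappa)$ with $CE=CE_{\mathbf C}$ whose table is uniformly within $\epsilon$ of that of $\Sigma^\circ$.*

*Proof.* **The graph.** Take a complete DAG on $\{S\}\cup\mathbf C$ with $S$ first. Make all these nodes parents of $W$, and make $\mathbf C\cup\{W\}$ parents of $Y$. Add hidden variables $V_W\to W$ and $V_Y\to Y$. Order $\mathbf B$, and give each member the parents $S,\mathbf C,V_W,V_Y$ and all earlier members.

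In the MAG, every pair other than $(S,Y)$ is adjacent. A set separating $S$ from $Y$ must contain $\mathbf C\cup\{W\}$. It must avoid $\mathbf B$, because of the paths $S\to B\leftrightarrow Y$. The set $\mathbf C\cup\{W\}$ does separate them, since a path from $Y$ through $V_Y$ meets a collider in $\mathbf B$, all of whose descendants are in $\mathbf B$. So this is the only separation. The node $S$ makes $W\to Y$ visible. All $k$ covariates are pretreatment and adjacent to $W$.

**The covariance.** Consider the positive definite matrices in which the partial covariance of $S$ and $Y$ given $\mathbf C\cup\{W\}$ is zero. This condition expresses $\Sigma_{SY}$ as a rational function of the other entries. Almost every linear Gaussian model on our DAG is faithful [19], so no other partial covariance vanishes identically under the condition. Hence the matrices with no other vanishing partial covariance are dense among those satisfying it.

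For small $\epsilon'>0$, the matrix $\Sigma^\circ+\epsilon'\mathrm{Id}$ satisfies the condition, because $S$ is uncorrelated with the rest. Its condition number is below $\kappa$. Choose $\Sigma$ from the dense set, close enough to retain this bound and to approximate the table within $\epsilon$. Rescale it so that $\Sigma_{WW}=1/4$.

**The distribution.** Let $W$ be Bernoulli$(1/2)$. Given $W$, let $(Y,\mathbf X)$ be Gaussian with mean $4(W-\frac12)\Sigma_{\cdot W}$ and with covariance the Schur complement of $\Sigma_{WW}$. The joint covariance is $\Sigma$, and every $\mathbb E(Y\mid W,\mathbf Z)$ is affine.

The DAG generates this distribution as follows. Draw $(S,\mathbf C)$ from its marginal. Set $W=1\{V_W\le\Pr(W=1\mid S,\mathbf C)\}$ with $V_W$ uniform. Let $Y$ be its regression on $(W,\mathbf C)$ plus a Gaussian $V_Y$. Draw $\mathbf B$ from its conditional law given the other observed variables, with $W$ and $Y$ replaced by their expressions in $S,\mathbf C,V_W,V_Y$. Interventions on $W$ do not affect $\mathbf B$, and $CE=CE_{\mathbf C}$.

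**Faithfulness.** Suppose two observed variables $O,O'$ are independent given $\mathbf Z$. If $W\in\mathbf Z\cup\{O,O'\}$, the relevant conditional mean is affine, so the partial covariance vanishes. The statement is then the single separation above.

Otherwise $(O,O',\mathbf Z)$ has density proportional to $\exp(-\frac12x^\top\Gamma x)\cosh(\theta^\top x)$ for some $\Gamma$ and $\theta$. If $\theta_O=0$, then $O$ is independent of $W$ given $(O',\mathbf Z)$, which the first case excludes. So $\theta_O\theta_{O'}\neq0$. The mixed derivative of the log density in $O,O'$ is $-\Gamma_{OO'}+\theta_O\theta_{O'}\operatorname{sech}^2(\theta^\top x)$. It is not constant, which contradicts independence. Independences between sets imply the pairwise ones, so the model is faithful. ∎

**Proof of Theorems 1(1) and 2(1).** By (7), the table of $\Sigma^\circ$ equals $\Phi(\boldsymbol\rho)$, where $\boldsymbol\rho\in[-1,1]^{2d}$ lists the block means. The function $\Phi$ is smooth, does not depend on $m$, and vanishes to order $d$ at the origin. So $\Phi=O(|\boldsymbol\rho|^d)$ and $\nabla\Phi=O(|\boldsymbol\rho|^{d-1})$. One flip changes $\boldsymbol\rho$ by at most $2/m$, and $\mathbb E|\boldsymbol\rho|^j=O(m^{-j/2})$. Therefore

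$$\|f\|_1=O(k^{-d/2}),\qquad \max_iSen(X_i)=O(k^{-(d+1)/2}).\tag{9}$$

Apply Lemma 5 with $\epsilon=k^{-d-1}$, which preserves (9).

In the row $\mathbf C$ we have $\rho_j=1$ and $\rho_j'=-1$. There every $\sigma_j=0$, while $t_j=\lambda$ if $\alpha_j=r$ and $t_j=r$ if $\alpha_j=0$.

For Theorem 2(1), take all $\alpha_j=r$. Then $CE=M\lambda^d+o(1)$, whereas the mean and the dispersion are $O(k^{-d/2})$.

For Theorem 1(1), take $\alpha_1=0$ and all other $\alpha_j=r$. Then $CE=Mr\lambda^{d-1}+o(1)$. By (9), every covariate is pruned for large $k$, and only the empty row remains. In that row $\rho_1=\rho_1'=1$, so $t_1=0$ and its value is $o(1)$. Finally, $r/\lambda=1-r+r^2\ge3/4$. ∎

## 4 Examples

The values below come from the formulas above, with $\kappa=9$. Then $r=1/2$, $\lambda=2/3$ and $M=4/3$.

**A small instance.** For $d=1$ and $\alpha_1=0$, formula (7) is $f=(\rho_1-\rho_1')/3$. With $m=7$ and $k=15$, every sensitivity is at most $2/21<0.1$. Up to the perturbation in Lemma 5, DICE with $\tau=0.1$ returns the single value 0, while the effect is $2/3$. This instance only accumulates small changes. For $d\ge2$ even the *sum* of all sensitivities tends to zero, and the bias persists.

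**Smaller thresholds.** Theorem 1 gives the following limits for the worst-case error.

| Bound on $N\tau$ | $d$ | Lower bound | Upper bound |
|---|---|---|---|
| $k^{-1.25}$ | 2 | 0.444 | 1.186 |
| $k^{-2.25}$ | 4 | 0.197 | 0.527 |
| $k^{-3.25}$ | 6 | 0.087 | 0.235 |
| $k^{-5.25}$ | 10 | 0.017 | 0.047 |

Better estimation would not remove these errors. In the constructed models the candidate set is exactly right, all outcome regressions are linear, and all propensity scores are logistic.

## 5 Conclusion

For linear outcome regressions, scalar covariates and fixed condition number, we have determined how far the guarantee of Cheng et al. extends from the full table to a polynomially short pruned table. As $k\to\infty$, each further factor $k^{-1/2}$ in the threshold reduces the worst-case bias by the factor $(\kappa-1)/(\kappa+3)$, up to one overall constant. The same factor governs what agreement among specifications can certify. The upper bounds on differences between rows use only the matrix $\Sigma$, so they also hold for least-squares tables computed from a sample covariance matrix.

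A user who holds the whole table can avoid the loss by checking that every deleted row is close to a retained one. Our bounds concern what can be concluded from averages, which are the quantities available when rows are sampled. For answers with superpolynomially many rows, we do not know whether $\vartheta$ in Theorem 3 can be replaced by $\lambda$.
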